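# Which Losses Allow Active Learning in Heteroscedastic Noise at No Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide $n$ observations among finitely many unknown distributions when the errors of the sample means are scored by an even convex function $\phi$ and the worst option counts. We determine the functions $\phi$ for which an adaptive rule can match, up to a factor $1+o(1)$, the best fixed allocation chosen with full knowledge of the distributions. For bounded noise this is possible if and only if $x\log\phi(x)\to0$ as $x\downarrow0$, so the critical loss is $e^{-1/|x|}$. For Gaussian noise the critical loss is $e^{-1/x^2}$, even if arbitrary estimators are allowed. Whenever matching is possible, it is achieved by one algorithm that ignores $\phi$. For log-concave losses at or beyond the first threshold we find the local minimax price of not knowing the distributions, with its exact constant, and give an algorithm that attains it. The price depends on the skewness of the noise and can have either sign.

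*Key words:* active learning, heteroscedastic noise, convex loss, moderate deviations, sequential allocation

## 1. Introduction

Suppose that a laboratory must calibrate several instruments with a limited number of test runs. Noisier instruments deserve more runs, and the noise levels have to be learned along the way. Under squared error, this learning is known to be asymptotically free. The laboratory's costs need not be quadratic, however. A small calibration error may be nearly harmless while a larger one ruins an experiment. The expected cost is then decided by rare samples, and a sample that misleads about a mean may also mislead about a variance. For which costs is learning the allocation still free?

Formally, there are $K\ge2$ options. Option $k$ produces independent observations $X_{k1},X_{k2},\dots$ from a distribution $\mathcal D_k$ with mean $\mu_k$ and variance $\sigma_k^2>0$. We call $(\mathcal D_k)_k$ an *instance*, and write

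$$\Sigma^2=\sum_k\sigma_k^2,\qquad \lambda_k=\frac{\sigma_k^2}{\Sigma^2},\qquad s_k=\frac{\mathbb E(X_{k1}-\mu_k)^3}{\sigma_k^4}.$$

A *loss function* is an even convex function $\phi\not\equiv0$ with $\phi(0)=0$ and at most exponential growth. An algorithm makes $n$ sequential selections and chooses each option at least once. It may randomize and may know $n$ and $\phi$. Let $T_{kn}$ be the number of observations from option $k$, and $\hat\mu_{kn}$ their average. The loss of the algorithm is

$$L_n=\max_kL_{kn},\qquad L_{kn}=\mathbb E\,\phi(\hat\mu_{kn}-\mu_k).$$

We compare it with an *oracle* that knows the instance and fixes the sample sizes in advance:

$$L_n^*=\min_{t_1+\dots+t_K=n}\ \max_k\ \mathbb E\,\phi\Big(\frac1{t_k}\sum_{i\le t_k}X_{ki}-\mu_k\Big).$$

An algorithm is *efficient* on an instance if $L_n\le(1+o(1))L_n^*$.

Antos, Grover and Szepesvári [2] introduced this model for $\phi(x)=x^2$ and proved that their algorithm GAFS-MAX is efficient on bounded instances. They expected a similar result for losses that are strictly convex near zero, and expected other convex losses to be harder. We show that the dividing line is set by how fast $\phi$ vanishes at zero. The absolute error causes no difficulty. The function $e^{-1/|x|}$ is smooth and strictly convex near zero, yet it admits no algorithm that is efficient on all Bernoulli instances.

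The cause is an interaction between skewness and adaptation. If a skewed option overestimates its mean, it also tends to misjudge its variance in a predictable direction, and its sample size changes accordingly. This feedback multiplies the usual skewness correction to the tail of the sample mean by $3\lambda_k-2$. Adaptation therefore amplifies the effect of skewness when $\lambda_k<1/3$ and dampens it when $\lambda_k>1/3$.

## 2. The Algorithms

We use GAFS-MAX with exploration parameter one. Below, $\hat\sigma^2_{ki}$ is the empirical variance of option $k$ after $i$ trials. Ties go to the less sampled option, and then to the smaller index.

> **Algorithm GAFS-MAX** [2]
>
> Select every option once. Then, after trial $i$:
> - if $\min_kT_{ki}<\sqrt i+1$, select an option minimizing $T_{ki}$;
> - otherwise select an option maximizing $\hat\sigma_{ki}^2/T_{ki}$.

Our second algorithm is meant for losses that vanish quickly. Call $\phi$ *flat* if it is positive and log-concave on $(0,\infty)$ and

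$$\liminf_{x\downarrow0}x^2\phi'(x)/\phi(x)>0.$$

The main examples are $\phi_\beta(x)=\exp(-|x|^{-\beta})$ with $\beta\ge1$, continued linearly beyond the inflection points.

For flat $\phi$, let $x(u)$ maximize $\phi(x)e^{-ux^2/2}$ over $x>0$. Errors of this size dominate the loss of a normal estimate with variance $1/u$. The maximizer solves $ux=\phi'(x)/\phi(x)$, so $x(u)$ decreases to zero while $ux(u)$ is nondecreasing. In particular,

$$|\log x(u)-\log x(u')|\le|\log u-\log u'|.\tag{1}$$

Put $u_n=n/\Sigma^2$ and $x_n=x(u_n)$, and define

$$
\begin{gathered}
\kappa_n=\frac{u_nx_n^2}{2},\qquad y_n=u_nx_n^3,\qquad a_{kn}=\frac{s_ky_n}{6},\\
h_{kn}=\log\cosh\big((3\lambda_k-2)a_{kn}\big),\qquad \bar h_n=\sum_k\lambda_kh_{kn},\qquad w_{kn}=\frac{h_{kn}-\bar h_n}{\kappa_n}.
\end{gathered}\tag{2}
$$

> **Algorithm SCA** (skewness-corrected allocation)
>
> 1. Observe each option $m=\lceil n\sqrt{x(n)}\rceil$ times.
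> 2. Compute $\hat\lambda_k$ and $\hat w_{kn}$ by applying the definitions above to the empirical distributions.
> 3. Continue sampling so that $|T_{kn}-n\hat\lambda_k(1+\hat w_{kn})|\le1$ for every $k$.
>
> If a step is undefined or infeasible, use the uniform allocation.

The targets in step 3 sum to $n$. The final sample means include the observations from step 1.

## 3. Main Results

Our first result covers all loss functions, with the convention $\log0=-\infty$.

**Theorem 1.** *The following are equivalent:*

*(a) $x\log\phi(x)\to0$ as $x\downarrow0$.*

*(b) GAFS-MAX is efficient on every bounded instance.*

*(c) Some algorithm is efficient on every bounded instance.*

*Under (a), on every bounded instance GAFS-MAX satisfies*

$$L_n/L_n^*=1+O\big(n^{-1/2}\log^{3/2}(1/L_n^*)\big).\tag{3}$$

*If (a) fails and $\phi$ vanishes only at zero, then every algorithm is inefficient on some fixed Bernoulli instance.*

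For $\phi(x)=|x|^r$ with $r\ge1$, (3) gives excess loss $O(n^{-(r+1)/2}\log^{3/2}n)$. The case $r=2$ is the rate in [2].

To describe what happens when (a) fails, fix a bounded instance. For $p\in\mathbb R^K$ near $\mu=(\mu_k)_k$, let *instance $p$* consist of the exponential tilts of the $\mathcal D_k$ with means $p_k$. Write $L_n(p)$ and $L_n^*(p)$ for the losses on this instance, and put $U(\rho)=\{p:\|p-\mu\|_\infty\le\rho\}$. Define

$$\Pi_n=\sum_k\lambda_k\log\frac{\cosh((3\lambda_k-2)a_{kn})}{\cosh a_{kn}}.\tag{4}$$

**Theorem 2.** *Let $\phi$ be flat and fix a bounded instance. Let $\rho_n\to0$ and $\rho_n/x_n\to\infty$.*

*(i) SCA satisfies $\log(L_n(p)/L_n^*(p))=\Pi_n+o(y_n)$, uniformly over $p\in U(\rho_n)$.*

*(ii) Every algorithm, even one that knows the distributions up to their tilts, satisfies*

$$\sup_{p\in U(\rho_n)}\log\frac{L_n(p)}{L_n^*(p)}\ge\Pi_n-o(y_n).$$

*(iii) If $x^2\log\phi(x)\to0$, then GAFS-MAX satisfies*

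$$\log(L_n/L_n^*)=\Pi_n+\max_kh_{kn}-\bar h_n+o(y_n).$$

For $\phi_1$ we have $y_n=1$ for large $n$, so the theorem gives the exact limit of the optimal loss ratio. For $\phi_\beta$ with $\beta>1$, $y_n$ has order $n^{(\beta-1)/(\beta+2)}$.

Gaussian noise has no skewness. The threshold then moves, and no choice of estimator can move it further.

**Theorem 3.** *The following are equivalent:*

*(a) $x^2\log\phi(x)\to0$ as $x\downarrow0$.*

*(b) GAFS-MAX is efficient on every Gaussian instance.*

*(c) Some algorithm, allowed to replace the sample means by arbitrary estimators, is efficient on every Gaussian instance.*

Here is the plan of the proofs. Below the threshold, convexity lets us bound the loss at a random sample size by losses at two fixed sizes. Beyond it, only errors close to $x_n$ matter. We compute their probabilities by tilting, and an adaptive rule then follows the allocation ratios of the *tilted* instance. This produces the factor $3\lambda_k-2$. A posterior calculation shows that every competitive algorithm meets the same factor. For general losses, a tangent line construction supplies suitable points $x_n$ along a subsequence. Finally, Baire's theorem turns the local lower bounds into failure on a fixed instance.

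## 4. Proof

### 4.1. Preliminaries and notation

Positive constants $c,C$ may depend on $K$, $\phi$ and the instance, and may change from line to line. Let $Z$ be standard normal, $\bar\Phi(z)=\mathbb P(Z>z)$, and

$$\Psi(u)=\mathbb E\,\phi(Z/\sqrt u),\qquad\ell(u)=-\log\Psi(u).$$

We write $\phi'$ for the right derivative, so that

$$\mathbb E\phi(Y)=\int_0^\infty\mathbb P(|Y|>x)\phi'(x)\,dx.\tag{5}$$

For a given option $k$, let $\mathcal G_t$ be generated by its first $t$ observations, all observations of the other options, and the algorithm's randomization. Then $T_{kn}$ is a bounded stopping time for $(\mathcal G_t)$. The loss of a sample mean of fixed size is nonincreasing in that size, by Jensen's inequality applied to the leave-one-out means.

Besides the Berry–Esseen theorem, we use two classical facts about sums $S_t$ of centered i.i.d. variables. For sub-exponential summands, the maximal form of Bernstein's inequality gives

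$$\mathbb P\Big(\sup_{t\ge m}|S_t|/t>r\Big)\le2e^{-cmr^2},\qquad0\le r\le1.\tag{6}$$

For bounded summands of variance $\sigma^2>0$, Cramér's theorem [11, Chapter VIII] gives

$$\mathbb P(\pm S_t>z\sigma\sqrt t)=\bar\Phi(z)\Big(1+O\Big(\frac{1+z^3}{\sqrt t}\Big)\Big),\qquad0\le z\le t^{1/6}.\tag{7}$$

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *On a bounded or Gaussian instance, GAFS-MAX satisfies*

$$\mathbb P(|T_{kn}-n\lambda_k|>nr)\le Ce^{-cnr^2}+Ce^{-c\sqrt n},\qquad r\ge0.$$

*For bounded instances the constants are uniform over small tilts.*

**Lemma 2.** *Put $\gamma(u)=u\ell'(u)+1/2$.*

*(i) For large $u$, $\ell(u)\ge\frac12\log u-C$ and $0\le u\ell'(u)\le3\ell(u)$.*

*(ii) The function $\gamma(u)/u$ is nonincreasing, and $\Psi((1+\delta)u)\ge\Psi(u)\sqrt{1+\delta}\,e^{-\gamma(u)\delta}$ for $\delta>-1$.*

*(iii) For $\beta>0$, we have $x^\beta\log\phi(x)\to0$ if and only if $\ell(u)=o(u^{\beta/(\beta+2)})$. If $\phi$ vanishes only at zero, then $\ell(u)=o(u)$.*

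By (i), whenever $u$ and $u'$ are of order $n$,

$$\ell(u)\asymp\ell(n),\qquad|\ell(u')-\ell(u)|\le C\ell(n)|u'-u|/n.\tag{8}$$

### 4.2. Losses below the threshold

**Proof (Theorem 1, (a)⇒(b) and (3)).** Put $\ell_n=\ell(n/\Sigma^2)$ and $\varepsilon_n=\ell_n^{3/2}/\sqrt n$. By Lemma 2, $\varepsilon_n\to0$ and $e^{-\ell_n}=O(n^{-1/2})$. Fix $k$ and let $S_t=\sum_{i\le t}(X_{ki}-\mu_k)$.

We first show that, for integers $t,t'=n\lambda_k+O(\sqrt{n\ell_n})$,

$$\mathbb E\phi(S_t/t')=\Psi(n/\Sigma^2)(1+O(\varepsilon_n)).\tag{9}$$

Use (5) to compare $S_t/t'$ with the centered normal variable of the same variance. Up to $A\sqrt{\ell_n}$ standard deviations, their tails agree within a factor $1+O(\varepsilon_n)$ by (7). The rest of either integral is at most $Ce^{-cA^2\ell_n}$, by Hoeffding's inequality for $S_t$ and by Cauchy–Schwarz for the normal variable. This is $O(e^{-2\ell_n})$ if the constant $A$ is large. Finally, (8) shows that replacing the variance by $\Sigma^2/n$ costs a factor $1+O(\varepsilon_n)$. This proves (9).

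Let $t_\pm$ be the integers nearest to $n\lambda_k\pm A\sqrt{n\ell_n}$, and let $T$ be $T_{kn}$ clipped to $[t_-,t_+]$. For large $A$, Lemma 1 gives $\mathbb P(T\ne T_{kn})=O(e^{-2\ell_n})$. A convex function of a martingale is a submartingale, so optional sampling gives

$$\mathbb E\phi(S_{t_-}/t_+)\le\mathbb E\phi(S_T/t_+)\le\mathbb E\phi(S_T/T)\le\mathbb E\phi(S_T/t_-)\le\mathbb E\phi(S_{t_+}/t_-).$$

Since the errors are bounded, (9) yields $L_{kn}=\Psi(n/\Sigma^2)(1+O(\varepsilon_n))$.

By (9), the same estimate holds for every option under a fixed allocation $t_k=n\lambda_k+O(1)$. Any other fixed allocation gives some option $k$ at most $t_k$ observations. By monotonicity, the estimate therefore also holds for $L_n^*$. In particular $\ell_n\sim\log(1/L_n^*)$, and (3) follows. □

### 4.3. Locating the errors that matter

In Sections 4.3–4.5 we fix a bounded instance and work under an assumption weaker than flatness.

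**Assumption T.** Along an infinite set of integers $n$, there are $u_n\sim n/\Sigma^2$ and $x_n\to0$ such that $u_nx_n^3\ge c$ and

$$\phi(x)\le\phi(x_n)e^{u_nx_n(x-x_n)}\qquad\text{for all }x\ge0.\tag{10}$$

A flat loss satisfies this for all large $n$, with the choices of Section 2. We keep the definitions (2) and (4). Note that $\kappa_n\ge cn^{1/3}$ and $c\le y_n=2\kappa_nx_n=o(\kappa_n)$. In particular, $o(1)$ terms are $o(y_n)$.

Estimates involving a tilt $p$ are proved along arbitrary sequences $p=p_n\to\mu$, and hence hold uniformly on shrinking neighborhoods. When a statement holds for each fixed $\eta>0$ and all large $n$, it also holds for a sequence $\eta_n\to0$ that decreases slowly enough. We refer to this as letting $\eta\to0$ slowly. Put $J_\eta=[(1-\eta)x_n,(1+\eta)x_n]$.

**Lemma 3.** *For fixed $\eta\in(0,1)$ and large $n$,*

$$\int_{[0,\infty)\setminus J_\eta}(\phi(x)+\phi'(x))\,e^{-(1-\eta^2/8)u_nx^2/2}dx\le\phi(x_n)e^{-(1+\eta^2/3)\kappa_n}.\tag{11}$$

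*If $u,u'\sim u_n$, then*

$$\Psi(u)=\phi(x_n)e^{-(1+o(1))\kappa_n},\qquad(1-o(1))\kappa_n\le\ell(u)\le Cnx_n,\tag{12}$$

$$\log\frac{\Psi(u')}{\Psi(u)}=-(1+o(1))\,\kappa_n\Big(\frac{u'}u-1\Big)+o(1).\tag{13}$$

**Proof.** Put $b=u_nx_n$. Convexity gives $\phi'(x)\le b\phi(x+1/b)$, so (10) implies

$$\phi(x)+\phi'(x)\le(1+eb)\phi(x_n)e^{b(x-x_n)}.$$

Outside $J_\eta$ we have $x\le2|x-x_n|/\eta$, and therefore

$$b(x-x_n)-(1-\eta^2/8)u_nx^2/2\le-\kappa_n-u_n(x-x_n)^2/4.$$

The integral in (11) is thus at most $Cn\phi(x_n)e^{-(1+\eta^2/2)\kappa_n}$, which proves (11).

Monotonicity of $\phi$ and (10) give

$$2\phi(x_n)\bar\Phi(x_n\sqrt u)\le\Psi(u)\le2\phi(x_n)e^{-bx_n+b^2/(2u)}.$$

Also $\phi(x_n)\to0$, and (10) at a fixed $x$ with $\phi(x)>0$ gives $\log(1/\phi(x_n))=O(b)$. This proves (12).

By (11) and (12), restricting the integral $\Psi(u)=\sqrt{2u/\pi}\int_0^\infty\phi(x)e^{-ux^2/2}dx$ to $J_\eta$ changes it by a factor $1+o(1)$. The same holds for $u'$. The two integrands have ratio $e^{-(u'-u)x^2/2}$. Letting $\eta\to0$ slowly gives (13). □

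### 4.4. The loss of a rule that follows a target

Let $v_k(p_k)$ be the variance of option $k$ in instance $p$. Put $V(p)=\sum_kv_k(p_k)$ and $\lambda_k(p)=v_k(p_k)/V(p)$. The function $v_k$ is smooth, and $(\log v_k)'(\mu_k)=s_k$. The natural parameter of the tilt has derivative $1/v_k$ with respect to the mean. The Kullback–Leibler divergence between the tilts with means $r'$ and $r$ is

$$D_k(r',r)=\int_r^{r'}\frac{r'-z}{v_k(z)}\,dz.$$

Consequently, as $r\to\mu_k$ and $x\to0$,

$$
\begin{aligned}
D_k(r+x,r)&=\frac{x^2}{2v_k(r)}\Big(1-\frac{s_kx}3+o(x)\Big),\\
D_k(r,r-x)&=\frac{x^2}{2v_k(r)}\Big(1+\frac{2s_kx}3+o(x)\Big).
\end{aligned}\tag{14}
$$

Let $e_k$ be the $k$th unit vector. In the next lemma, $\chi$ measures how strongly the sample size responds to the option's own variance.

**Lemma 4.** *Fix $k$. Suppose that there are deterministic targets $t_n(\cdot)$ and a constant $\chi$ such that the following hold along every sequence $p\to\mu$.*

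*(A1) $t_n(p)\sim n\lambda_k$, and $t_n(p+xe_k)=t_n(p)(1+\chi s_kx+o(x_n))$ whenever $|x|\sim x_n$.*

*(A2) For some $0\le d_n=o(nx_n)$ and some $f_n$ with $f_n/\ell(u_n)\to\infty$,*

$$\mathbb P_p(|T_{kn}-t_n(p)|>d_n+nr)\le Ce^{-cn\sqrt{x_n}\,r^2}+Ce^{-f_n},\qquad r\ge0.$$

*Then, with $u=t_n(p)/v_k(p_k)$, for all $x\sim x_n$,*

$$\mathbb P_p\big(\pm(\hat\mu_{kn}-p_k)>x\big)=\bar\Phi(x\sqrt u)\,e^{\pm(1-3\chi)a_{kn}+o(y_n)},\tag{15}$$

*and*

$$L_{kn}(p)=\Psi(u)\cosh\big((1-3\chi)a_{kn}\big)\,e^{o(y_n)}.\tag{16}$$

**Proof.** We prove (15) for the upper tail. Reflecting option $k$ gives the lower tail.

*Step 1: change of measure.* Put $T=T_{kn}$, $p'=p+xe_k$, $D=D_k(p_k',p_k)$ and $W_j=\sum_{i\le j}(X_{ki}-p_k')$. Let $\theta\sim x_n/\sigma_k^2$ be the difference of the two natural parameters, and let $g(w)=e^{-\theta w}\mathbb I\{w>0\}$. The likelihood ratio on $\mathcal G_T$ gives

$$\mathbb P_p(\hat\mu_{kn}-p_k>x)=\mathbb E_{p'}\big[e^{-TD}g(W_T)\big].\tag{17}$$

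In Steps 1 and 2, all further probabilities refer to $p'$.

Put $N=|T-t_n(p')|$, $\Delta=d_n+nx_n^{9/8}$ and $A=\{N\le\Delta\}$. Since $\Delta=o(nx_n)$, we have $DN=o(y_n)$ on $A$. Integrating (A2), with $N\le n$ and $D\le Cx_n^2$, gives

$$\mathbb Ee^{2DN}\le Cn\,e^{2Dd_n}\big(e^{Cnx_n^{7/2}}+e^{C\kappa_n-f_n}\big)\le Cn\,e^{o(y_n)}.$$

Moreover, $\mathbb P(A^c)\le Ce^{-cnx_n^{11/4}}+Ce^{-f_n}$. Both $nx_n^{11/4}$ and $f_n$ grow faster than $y_n+\log n$. By Cauchy–Schwarz, for large $n$,

$$\mathbb P(A^c)\le\mathbb E[e^{DN};A^c]\le e^{-y_n}/n.\tag{18}$$

*Step 2: replacing the stopping time.* Let $t=\lceil t_n(p')-\Delta\rceil$ and $M=\max_{0\le j\le2\Delta}|W_{t+j}-W_t|$. The variable $M$ is independent of $W_t$. Doob's inequality gives $\mathbb EM\le C\sqrt\Delta$, so

$$\mathbb EM=o(\sqrt n),\qquad x_n\mathbb EM=o(\sqrt{y_n})=o(y_n).\tag{19}$$

On $A$ we have $|W_T-W_t|\le M$, and hence

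$$e^{-2\theta M}g(W_t-M)\le g(W_T)\le g(W_t-M)+\mathbb I\{|W_t|\le M\}.\tag{20}$$

Put $\tau^2=\operatorname{Var}W_t$ and $R=\mathbb Eg(\tau Z)$. Since $\theta\tau\sim x\sqrt u\to\infty$,

$$R\sim\frac1{x\sqrt{2\pi u}}\sim e^{ux^2/2}\bar\Phi(x\sqrt u).$$

The function $g$ has total variation $2$ and integral $1/\theta$, and the density of $\tau Z$ is $C/\tau^2$-Lipschitz. The Berry–Esseen theorem therefore gives, uniformly in $m\ge0$,

$$\mathbb Eg(W_t-m)=R\big(1+O(x_n+m/\sqrt n)\big),\qquad\mathbb P(|W_t|\le m)\le CRx_n(1+m).$$

By (19), the right side of (20) has expectation at most $Re^{o(y_n)}$. By Markov's inequality, $M=o(\sqrt n)$ and $\theta M=o(y_n)$ with probability $1-o(1)$. So the left side of (20) has expectation at least $Re^{-o(y_n)}$. Since $R\ge c/\sqrt n$, (18) shows that $A^c$ is negligible. Thus (17) equals $R\exp(-t_n(p')D+o(y_n))$. Finally, (A1) and (14) give

$$t_n(p')D=ux^2/2-(1-3\chi)a_{kn}+o(y_n),$$

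which proves (15).

*Step 3: integration.* Fix $\eta\in(0,1)$ and let $B=\{T\ge(1-\epsilon)t_n(p)\}$. Choose the constants $\epsilon,x_*>0$ small enough, depending on $\eta$. The change of measure (17), restricted to $B$ and with $g\le1$, gives for large $n$

$$\mathbb P_p(|\hat\mu_{kn}-p_k|>x,\ B)\le2e^{-(1-\eta^2/8)u_nx^2/2},\qquad0\le x\le x_*.$$

By (A2) and (12), both $\mathbb P_p(B^c)$ and this bound at $x=x_*$ are at most $\Psi(u)^2$ for large $n$. The errors are bounded. Hence (11) and (12) show that the part of the integral (5) for $L_{kn}(p)$ outside $J_\eta$ is at most $\Psi(u)e^{-\eta^2\kappa_n/4}$. The same bound holds for the integral (5) representing $\Psi(u)$.

Let $\eta\to0$ so slowly that $\eta^2\kappa_n/y_n\to\infty$. Applying (15) on $J_\eta$ and adding the two tails gives (16). □

**Corollary 1.** *As $p\to\mu$,*

$$\log\frac{L_n^*(p)}{\Psi(n/V(p))}=\sum_k\lambda_k\log\cosh a_{kn}+o(y_n).$$

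**Proof.** Put $h_k^*=\log\cosh a_{kn}=O(y_n)$ and $h^*=\sum_k\lambda_k(p)h_k^*$. Choose integers summing to $n$ with

$$t_k=n\lambda_k(p)\big(1+(h_k^*-h^*)/\kappa_n\big)+O(1).$$

By Lemma 4 with $\chi=0$ and by (13), every option then has loss $\Psi(n/V(p))e^{h^*+o(y_n)}$. Any other fixed allocation gives some option $k$ at most $t_k$ observations, so by monotonicity it does no better. □

**Proof (Theorem 2, (i) and (iii)).** For SCA take $t_n(p)=n\lambda_k(p)(1+w_{kn})$, where $w_{kn}=O(x_n)$ is computed at the base instance. Differentiating $\log\lambda_k(p)$ shows that (A1) holds with $\chi=1-\lambda_k$.

Let $\xi$ be the largest error, under instance $p$, in the first three empirical moments from step 1 of SCA. By (1), $m\asymp n\sqrt{x_n}$, so Hoeffding's inequality gives $\mathbb P_p(\xi>r)\le Ce^{-cn\sqrt{x_n}r^2}$. If $\xi$ is below a small constant and $n$ is large, all steps of SCA are feasible. In that case (1) and the Lipschitz property of $\log\cosh$ give

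$$|\hat\lambda_k-\lambda_k(p)|\le C\xi,\qquad|\hat w_{kn}-w_{kn}|\le Cx_n(\xi+\|p-\mu\|_\infty).$$

Thus $|T_{kn}-t_n(p)|\le Cn\xi+o(nx_n)$. For larger $\xi$ this bound is trivial. Hence (A2) holds, and (16) and (13) give

$$\log\frac{L_{kn}(p)}{\Psi(n/V(p))}=h_{kn}-\kappa_nw_{kn}+o(y_n)=\bar h_n+o(y_n).$$

Together with Corollary 1 this proves (i).

For GAFS-MAX take $t_n(p)=n\lambda_k(p)$. Under the hypothesis of (iii), $\ell(u_n)=o(\sqrt n)$, so Lemma 1 gives (A2). The same calculation with $w_{kn}$ replaced by zero proves (iii). □

### 4.5. A lower bound for all algorithms

**Lemma 5.** *Under Assumption T, the conclusion of Theorem 2(ii) holds.*

**Proof.** Let

$$Q_n=\sup_{p\in U(\rho_n)}\frac{L_n(p)}{\Psi(n/V(p))}.$$

By Corollary 1 it suffices to prove $\log Q_n\ge\bar h_n-o(y_n)$. We may restrict attention to those $n$ for which $\log Q_n\le\bar h_n$. Recall that $\bar h_n=o(\kappa_n)$. Write $T_k=T_{kn}$ and $q_k=\hat\mu_{kn}$.

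*Step 1: the allocation is correct to first order.* We claim that $T_k/n\to\lambda_k$ in probability, uniformly over $p\in U(\rho_n-x_n)$.

Suppose not. Since the $T_k$ sum to $n$, there are $k$ and $\eta>0$ such that, for infinitely many $n$ and suitable $p$, we have $\mathbb P_p(T_k\le t)\ge2\eta$ with $t=\lfloor(1-\eta)n\lambda_k\rfloor$. Assume that $A=\{T_k\le t,\ q_k\ge p_k\}$ has probability at least $\eta$; the other sign is symmetric. Note that $A\in\mathcal G_t$.

Put $p'=p-x_ne_k$. Under $\mathbb P_p$, the logarithm of $d\mathbb P_{p'}/d\mathbb P_p$ on $\mathcal G_t$ has mean $-(1-\eta+o(1))\kappa_n$ and variance $O(\kappa_n)$. Chebyshev's inequality gives

$$L_n(p')\ge\phi(x_n)\mathbb P_{p'}(A)\ge\phi(x_n)e^{-(1-\eta+o(1))\kappa_n}.$$

By (12), $\log Q_n\ge(\eta-o(1))\kappa_n$, a contradiction.

Now draw $p$ uniformly from $U(\rho_n)$. With probability tending to one it lies in $U(\rho_n-3x_n)$. By the claim and (6), for some $\eta_n\to0$ the event

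$$G=\Big\{q\in U(\rho_n-2x_n),\ \max_k|T_k/n-\lambda_k|\le\eta_n\Big\}$$

has probability $1-o(1)$. All estimates below are uniform on $G$.

*Step 2: the posterior loss.* Whatever the sampling rule, the coordinates $p_j$ are independent given the data. Their densities are proportional to $e^{-T_jD_j(q_j,p_j)}$ on the prior intervals. On these intervals,

$$T_jD_j(q_j,p_j)=(1+o(1))u_n(q_j-p_j)^2/2.$$

Hence each normalizing constant is $(1+o(1))\sqrt{2\pi/u_n}$. Also, $|p_j-q_j|\le n^{-2/5}=o(x_n)$ with posterior probability $1-o(1)$.

Put $u=n/V(q)$ and $\delta_k=T_k/(n\lambda_k(q))-1=o(1)$. Consider the points $p$ with $p_k=q_k\mp x$, where $x\sim x_n$, and with $|p_j-q_j|\le n^{-2/5}$ for $j\ne k$. By (14),

$$T_kD_k(q_k,p_k)=u(1+\delta_k)x^2/2\pm2a_{kn}+o(y_n).$$

At these points $n/V(p)=u(1\pm\lambda_ks_kx_n+o(x_n))$, so (13) gives

$$\log\Psi(n/V(p))=\log\Psi(u)\mp3\lambda_ka_{kn}+o(y_n).$$

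Integrate over $x\in J_\eta$, add the two signs, and let $\eta\to0$ slowly. By Lemma 3,

$$\mathbb E\Big[\frac{\phi(q_k-p_k)}{\Psi(n/V(p))}\Bigm|\text{data}\Big]\ge e^{h_{kn}-o(y_n)}\,\frac{\Psi(u(1+\delta_k))}{\Psi(u)}\ge e^{h_{kn}-\zeta_k\kappa_n\delta_k-o(y_n)},\tag{21}$$

where $\zeta_k=1+o(1)$.

*Step 3: the budget.* We have $\sum_k\lambda_k(q)\delta_k=0$. Choose probability weights $\omega_k$ proportional to $\lambda_k(q)/\zeta_k$. Then $\omega_k=\lambda_k+o(1)$ and $\sum_k\omega_k\zeta_k\delta_k=0$. By convexity of the exponential,

$$\sum_k\lambda_ke^{h_{kn}-\zeta_k\kappa_n\delta_k}\ge(1-o(1))\exp\Big(\sum_k\omega_kh_{kn}\Big)\ge e^{\bar h_n-o(y_n)}.$$

Average (21) with weights $\lambda_k$ and take expectations. This gives $Q_n\ge\mathbb P(G)e^{\bar h_n-o(y_n)}$. □

This completes the proof of Theorem 2.

### 4.6. Necessity: end of the proof of Theorem 1

The following lemma removes the need for any regularity of $\phi$. Its proof is in Appendix B.

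**Lemma 6.** *Suppose that $\phi$ vanishes only at zero and $x\log\phi(x)\not\to0$. Then there are $c_0>0$, $b_j\to\infty$ and $z_j\to0$ such that $b_jz_j^2\ge c_0$ and $\phi(x)\le\phi(z_j)e^{b_j(x-z_j)}$ for all $x\ge0$.*

**Proof (Theorem 1, (c)⇒(a)).** Suppose that (a) fails. Losses that vanish on an interval are treated in Appendix C, so assume that Lemma 6 applies. For any bounded instance, Assumption T then holds along $n=\lceil\Sigma^2b_j/z_j\rceil$, with $u_n=b_j/z_j$, $x_n=z_j$ and $y_n\ge c_0$.

For a Bernoulli instance with means $\mu$, write $\Pi(\mu,y)$ for (4) with $y_n=y$. Take $\mu^0=(1/10,1/2,\dots,1/2)$. Only the first option is skewed, and $\lambda_1\le9/34<1/3$. Hence $\Pi(\mu^0,y)/y$ is positive and continuous on $[c_0,\infty)$, with a positive limit at infinity. Moreover, $\Pi(\mu,y)/y$ is locally Lipschitz in $\mu$, uniformly in $y$. So there are $c_1>0$ and an open box $B\ni\mu^0$ such that

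$$\Pi(\mu,y)\ge2c_1y\qquad\text{for all }\mu\in B,\ y\ge c_0.$$

Fix any algorithm and let

$$O_N=\{\mu\in B:\ L_n(\mu)>e^{c_0c_1}L_n^*(\mu)\text{ for some }n\ge N\}.$$

This set is open, because both losses are continuous in $\mu$. Tilts of Bernoulli laws are Bernoulli, so Lemma 5, applied at each point of $B$, shows that it is dense. By Baire's theorem, $\bigcap_NO_N$ is nonempty. The algorithm is inefficient at every point of this intersection.

Since (b)⇒(c) is immediate, Theorem 1 is proved. □

### 4.7. Gaussian noise: proof of Theorem 3

If $\phi$ vanishes only at zero, (8) and Lemma 2(iii) show that rounding the sample sizes is negligible. Thus $L_n^*\sim\Psi(n/\Sigma^2)$, locally uniformly in the variances. Again (b)⇒(c) is immediate.

**Proof ((a)⇒(b)).** Under GAFS-MAX, the event $\{T_{kn}=t\}$ depends on option $k$ only through the differences between its first $t$ observations. These are independent of their average. Hence $L_{kn}=\mathbb E\Psi(T_{kn}/\sigma_k^2)$, as in [6].

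By Lemma 2, $\ell(n)=o(\sqrt n)$. Lemma 1 therefore makes the contribution of $\{T_{kn}<n\lambda_k/2\}$ negligible. By (8),

$$\frac{L_{kn}}{\Psi(n/\Sigma^2)}\le\mathbb E\exp\big(C\ell(n)|T_{kn}/n-\lambda_k|\big)+o(1).$$

Integrating the tail bound of Lemma 1 over $0\le r\le1$ shows that the right side tends to one. □

**Proof ((c)⇒(a)).** Suppose that (a) fails. By Appendix C we may assume that $\phi$ vanishes only at zero. By Lemma 2(iii), $\ell(u)$ is not $o(\sqrt u)$, and hence neither is $\gamma(u)$. Choose $c_0>0$ and $r_j\to\infty$ with $\gamma(r_j)\ge2c_0\sqrt{r_j}$. By Lemma 2(ii), $\gamma(u)\ge c_0\sqrt u$ on $[r_j/4,r_j]$. Take $n=\lfloor Kr_j\rfloor$. For variances in $(1,2)^K$, the number $u=n/\Sigma^2$ then lies in this interval.

Fix bounded open boxes $B\subset\mathbb R^K$ and $B'\subset(1,2)^K$, and draw the means uniformly from $B$. For large $n$, consider two variance vectors $v$ and $v+n^{-1/2}e_1$ in $B'$. The resulting laws of the data have divergence at most $1/4$, so their total variation distance is below $1/2$. Their values of $\lambda_1$ differ by at least $c/\sqrt n$. Hence, under one of the two vectors,

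$$\mathbb P\big(|T_{1n}/(n\lambda_1)-1|\ge c/\sqrt n\big)\ge1/4,\tag{22}$$

where $c$ depends only on $K$. Fix that vector.

After the run, reveal extra observations so that option $k$ has $T_k'=\max(T_{kn},\lceil n\lambda_k/2\rceil)$ in total. The posterior of $\mu_k$ is the normal law centered at the sample mean with variance $\sigma_k^2/T_k'$, conditioned on the prior interval.

Let $\rho\to0$ slowly. By (6), with probability $1-o(1)$ every sample mean is at least $\rho$ inside its prior interval. On that event, $\phi(x+b)+\phi(x-b)\ge2\phi(x)$ shows that any estimator has posterior loss at least

$$\mathbb E[\phi(Y);|Y|\le\rho]\ge\Psi(T_k'/\sigma_k^2)-Ce^{-cn\rho^2}=(1-o(1))\Psi(T_k'/\sigma_k^2).$$

Here $Y\sim N(0,\sigma_k^2/T_k')$, and we used $\ell(u)=o(u)$.

Put $\delta_k=T_k'/(n\lambda_k)-1\ge-1/2$ and $z_k=\gamma(u)\delta_k$. We claim that

$$\sum_k\lambda_k\frac{\Psi(T_k'/\sigma_k^2)}{\Psi(u)}\ge\sum_k\lambda_k\sqrt{1+\delta_k}\,e^{-z_k}\ge1+c\min(1,z_1^2)-o(1).$$

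The first inequality is Lemma 2(ii). For the second, if some $z_k$ is below a sufficiently negative constant, then the sum exceeds $2$. Otherwise, for large $n$, no extra observations were needed, so $\sum_k\lambda_kz_k=0$. All $z_k$ are then bounded, all $\delta_k$ are $o(1)$, and the claim follows from $e^{-z}\ge1-z+cz^2$ on bounded sets.

By (22), $|z_1|\ge c$ with probability at least $1/4$. Consequently, for every large $j$, some instance in $B\times B'$ has $L_n>(1+c_1)L_n^*$, where $c_1>0$ depends only on $K$ and $c_0$. By Fatou's lemma $L_n$ is lower semicontinuous in the parameters, and $L_n^*$ is continuous. The Baire argument of Section 4.6 now gives a fixed Gaussian instance on which the algorithm is inefficient. □

## 5. Illustration

For $\phi_\beta$ and large $n$,

$$x_n=\Big(\frac{\beta\Sigma^2}n\Big)^{1/(\beta+2)},\qquad y_n=\beta\Big(\frac n{\beta\Sigma^2}\Big)^{(\beta-1)/(\beta+2)}.$$

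A Bernoulli option has $s_k=(1-2\mu_k)/(\mu_k(1-\mu_k))$. The table evaluates the limits in Theorem 2 on two instances; no simulation is involved. The first instance is the test problem of [2], and the second is the one from Section 4.6.

| Bernoulli means | Algorithm | $\lim L_n/L_n^*$ for $\beta=1$ | $\lim y_n^{-1}\log(L_n/L_n^*)$ for $1<\beta<2$ |
|---|---|---|---|
| $(0.8,\,0.9)$ | GAFS-MAX | $1.37$ | $0.430$ |
| $(0.8,\,0.9)$ | SCA | $0.86$ | $-0.411$ |
| $(0.1,\,0.5)$ | GAFS-MAX | $2.46$ | $1.394$ |
| $(0.1,\,0.5)$ | SCA | $1.08$ | $0.081$ |

In the first instance both allocation ratios exceed $1/3$. For $1<\beta<2$, GAFS-MAX is worse than the oracle by an unbounded factor, while SCA is better by an unbounded factor. Yet all three allocations have the same limiting proportions. In the second instance the only skewed option has ratio below $1/3$, and no algorithm matches the oracle throughout a neighborhood.

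For $K$ identical skewed options, with common value $a$ of $a_{kn}$, (4) becomes

$$\Pi_n=\log\frac{\cosh((2-3/K)a)}{\cosh a}.$$

At this order, adaptation wins for two options, ties for three, and loses for four or more.

## 6. Related Work

The model and GAFS-MAX come from [2], whose closing remarks on convex losses prompted our question. Carpentier et al. [6] analyze optimistic algorithms under squared error. They point out that the dependence between empirical means and variances matters, and they use the Gaussian identity of Section 4.7. Our proof of Lemma 1 borrows their device of examining the last selection of an oversampled option. Aznag, Cummings and Elmachtoub [4, 5] give upper and lower bounds for norms of the vector $(\sigma_k^2/T_{kn})_k$. That criterion does not involve the realized errors, so it does not register the feedback studied here.

The closest work on other losses is by Shekhar, Javidi and Ghavamzadeh [12], who estimate discrete distributions under several distances. Their excess loss bound for the $\ell_1$ distance is $\tilde O(n^{-3/4})$. For Bernoulli options that distance is twice the absolute error, and (3) improves the bound to $O(n^{-1}\log^{3/2}n)$. We know of no earlier characterization of the losses for which the oracle is attainable.

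In sequential estimation of a single mean, Martinsek [9] and Aras and Woodroofe [3] expand moments of randomly stopped averages. There, too, adaptation can improve on a fixed sample size, by a lower order term. Our factor $3\lambda_k-2$ interpolates between Cramér's correction at $\lambda_k=1$ and the known correction for self-normalized sums [14] at $\lambda_k=0$. For adaptive experiments, Park and Yoshida [10] derive asymptotic expansions for batched bandits, and Kato et al. [8] use Cramér-type bounds for a weighted estimator in best arm identification. Degenne [7] shows that the error exponent of the best fixed allocation is unattainable in several identification problems. Appendix C gives estimation results of the same kind.

Several of our tools are classical. Lemma 4 combines Cramér's tilting with Anscombe's treatment of random sample sizes [1]. Averaging over a prior to remove the dependence on the sampling rule follows Woodroofe [15]. Two-stage designs go back to Stein [13].

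## 7. Conclusions and Future Work

Learning the allocation is free exactly when $\log(1/\phi(x))$ is $o(1/x)$ for bounded noise, and $o(1/x^2)$ for Gaussian noise. In these ranges the algorithm does not need to know the loss. For flat losses and bounded noise, the local minimax price is (4), and attaining it takes only a small correction based on third moments.

Our results are asymptotic, with $K$ fixed and the variances positive. Theorems 1 and 2 concern sample means, as in [2]. We expect that estimators recentered for skewness can pass the first threshold, but we have not proved this. By Theorem 3, no estimator passes the second on a class that contains the Gaussian instances. It would also be useful to have an incremental version of SCA that does not need the horizon.

## A. The allocation of GAFS-MAX

**Proof (Lemma 1).** Let $E(m,\epsilon)$ be the event that, for every $k$ and every $t\ge m$, the empirical variance of the first $t$ observations of option $k$ lies in $[(1-\epsilon)\sigma_k^2,(1+\epsilon)\sigma_k^2]$. Applying (6) to the centered observations and their squares gives $\mathbb P(E(m,\epsilon)^c)\le Ce^{-cm\epsilon^2}$ for $\epsilon\le1/2$.

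We may assume that $n$ is large. Put $\lambda_{\min}=\min_k\lambda_k$. Some option $j$ has $T_{jn}\ge n\lambda_j$. Let $i+1$ be the last trial at which it was selected. Then

$$i\ge T_{ji}\ge n\lambda_j-1>\sqrt n+1,$$

so this selection was not forced. Hence, for every $k$,

$$T_{ki}\ge\sqrt i\ge c\sqrt n,\qquad\hat\sigma_{ki}^2/T_{ki}\le\hat\sigma_{ji}^2/T_{ji}.$$

On $E(c\sqrt n,1/2)$ these inequalities imply $T_{ki}/\lambda_k\ge T_{ji}/(3\lambda_j)\ge n/4$. If $E(n\lambda_{\min}/4,\epsilon)$ also holds, they imply

$$\frac{T_{kn}}{\lambda_k}\ge\frac{1-\epsilon}{1+\epsilon}\Big(n-\frac1{\lambda_{\min}}\Big)\qquad\text{for every }k.$$

Since the sample sizes sum to $n$, we get $|T_{kn}-n\lambda_k|\le C(n\epsilon+1)$. For $n^{-1/2}\le r\le1$, take $\epsilon$ to be a small multiple of $r$. For other $r$ the bound is trivial. □

## B. Elementary properties of loss functions

**Proof (Lemma 2).** Write $\Psi(u)=\sqrt{2u/\pi}\,F(u)$, where $F(u)=\int_0^\infty\phi(x)e^{-ux^2/2}dx$. By Hölder's inequality $\log F$ is convex, and $\gamma(u)=-u(\log F)'(u)$. This gives (ii).

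The function $\Psi$ is nonincreasing. Convexity of $\phi$ gives $\Psi(u)\le\Psi(1)/\sqrt u$ for $u\ge1$. Convexity of $\log F$ gives

$$\gamma(u)\le\frac u{u-1}\log\frac{F(1)}{F(u)}\le\frac u{u-1}\Big(\ell(u)+\frac12\log u+C\Big).$$

These facts prove (i).

For $u\ge1$ and $x>0$,

$$c\,\phi(x)e^{-ux^2}\le\Psi(u)\le\phi(x)+Ce^{-ux^2/4},$$

where the upper bound uses Cauchy–Schwarz. For the forward implication in (iii), use the lower bound with $x=\epsilon u^{-1/(\beta+2)}$ and let $\epsilon\downarrow0$. For the converse, use the upper bound with $u=x^{-\beta-2}$. The last assertion follows from the lower bound with $x$ fixed and arbitrarily small. □

**Proof (Lemma 6).** For large $b$, the function $\log\phi(x)-bx$ attains its maximum $H(b)$ at some $z(b)>0$. This gives the required inequality for $\phi$. Comparing with any fixed $x>0$ shows that $z(b)\to0$ as $b\to\infty$. The function $H$ is convex, with subgradient $-z(b)$.

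Suppose that $bz(b)^2\to0$. Integrating the subgradient gives $|H(b)|=o(\sqrt b)$. For small $x$, put $b=x^{-2}$. Then $z(b)\le x$, and

$$0\ge\log\phi(x)\ge\log\phi(z(b))\ge H(b)=-o(1/x).$$

This contradicts the hypothesis. Hence $\limsup_{b\to\infty}bz(b)^2>0$. □

## C. Losses that vanish on an interval

Let $\phi$ vanish exactly on $[-\epsilon,\epsilon]$, with $\epsilon>0$. We show that condition (c) fails in Theorems 1 and 3.

*Bounded noise.* Let every option be uniform on $\{0,\epsilon/20\}$. For some $k$ and infinitely many $n$, we have $\mathbb P(T_{kn}\le n/2)\ge1/K$.

Form a new instance by adding to each observation of option $k$ an independent variable uniform on $\{0,2.1\epsilon\}$. The new mean is $1.075\epsilon$. With probability at least $2^{-n/2}/K$, the algorithm sees no nonzero addition, and its error is then at least $1.025\epsilon$. Thus $L_n\ge c\,2^{-n/2}$ infinitely often.

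The oracle can observe each other option once, at zero loss. For option $k$, an error above $\epsilon$ requires the fraction of nonzero additions to differ from $1/2$ by more than $0.46$. Hoeffding's inequality gives $L_n^*\le Ce^{-0.42n}$. Since $(\log2)/2<0.35$, the ratio $L_n/L_n^*$ is unbounded.

*Gaussian noise.* Let every option be $N(0,1)$, and let $\tilde\mu_k$ be arbitrary estimators. For some $k$, some sign (say the positive one) and infinitely many $n$, the event $A=\{T_{kn}\le n/K,\ \tilde\mu_k\ge0\}$ has probability at least $1/(2K)$.

Change the mean of option $k$ to $-\epsilon'$, where $\epsilon'>\epsilon$, and change the variance of another option to $1-\delta$. The event $A$ depends on at most the first $n/K$ observations of option $k$ and the first $n$ of each other option. For small $\delta$, the law of large numbers for the log-likelihood ratio gives, on the new instance and along these $n$,

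$$L_n\ge\phi(\epsilon')\exp\Big(-n\Big(\frac{\epsilon'^2}{2K}+\delta^2+o(1)\Big)\Big).$$

On the other hand,

$$L_n^*\le\exp\Big(-\frac{n\epsilon^2}{2(K-\delta)}+o(n)\Big).$$

Choosing $\delta$ small, and then $\epsilon'$ close to $\epsilon$, makes the ratio unbounded. □

## References

[1] F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

[2] A. Antos, V. Grover, and Cs. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728, 2010.

[3] G. Aras and M. Woodroofe. Asymptotic expansions for the moments of a randomly stopped average. *Annals of Statistics*, 21:503–519, 1993.

[4] A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. arXiv:2505.14882, 2025.

[5] A. Aznag, R. Cummings, and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.

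[6] A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer, and A. Antos. Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523, 2015.

[7] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *Conference on Learning Theory*, 2023.

[8] M. Kato, K. Ariu, M. Imaizumi, M. Nomura, and C. Qin. Optimal best arm identification in two-armed bandits with a fixed budget under a small gap. arXiv:2201.04469, 2022.

[9] A. T. Martinsek. Second order approximation to the risk of a sequential procedure. *Annals of Statistics*, 11:827–836, 1983.

[10] Y. Park and N. Yoshida. Asymptotic expansion for batched bandits. arXiv:2304.04170, 2023.

[11] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[12] S. Shekhar, T. Javidi, and M. Ghavamzadeh. Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406, 2019.

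[13] C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16:243–258, 1945.

[14] Q. Wang. Refined self-normalized large deviations for independent random variables. *Journal of Theoretical Probability*, 24:307–329, 2011.

[15] M. Woodroofe. Very weak expansions for sequential confidence levels. *Annals of Statistics*, 14:1049–1067, 1986.
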